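# Tuning penalized rank regression by counting tied pairs

Claude

*Autonomous unpublished manuscript*

This note considers how to estimate the out-of-sample dispersion of a penalized Wilcoxon rank estimator from a single fit. Such a fit ties some residuals exactly. If $N$ residual values occur exactly twice, we show that the $N$th smallest distance between untied residuals determines the optimism of the fitted dispersion. The resulting cross-validation statistic needs no bandwidth and no refitting. We assume normal predictors, errors with finite Fisher information, and polynomially many predictors and convex penalties, and we consider fits with at most $(1-c)n$ ties and polynomially bounded error. For the lasso, if the best such fit has root model error $\alpha_*$, the selected fit has root model error $\alpha_*+O_p\{(1+\alpha_*)n^{-1/2}\log^4n\}$. No sparsity or eigenvalue condition is needed.

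KEY WORDS: Generalized cross-validation; Lasso; Oracle inequality; R-estimate; Robust linear model.

AMS MATHEMATICS SUBJECT CLASSIFICATION CODES: 62J07; 62G30; 62G35.

## 1 Introduction

Penalized rank regression tolerates very heavy-tailed errors, but its accuracy depends on a regularization parameter that must be chosen from the data. Consider the linear model
$$y_i=\beta_0'x_i+\varepsilon_i\quad(i=1,\dots,n),$$
with $d$ predictors, design matrix $X$ and error density $f$. Johnson and Peng [1] estimate $\beta_0$ by a minimizer $\hat\beta$ of
$$D(y-X\beta)+P_\lambda(\beta),\tag{1}$$
where $P_\lambda$ is a penalty and $D$ is Jaeckel's [2] dispersion. With Wilcoxon weights, which we use throughout,
$$D(r)=\frac1{2(n+1)}\sum_{i<j}|r_i-r_j|.$$
Writing $r=y-X\hat\beta$, they choose $\lambda$ to minimize
$$\mathrm{GCV}(\lambda)=\frac{D(r)/n}{\{1-e(\lambda)/n\}^2},\tag{2}$$
where $e(\lambda)$ is an effective number of parameters. The denominator is borrowed from least squares, where it converts training error into prediction error. We ask what performs this conversion for the dispersion.

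The answer lies in the ties among the residuals. Call a maximal set of indices with equal residuals a *class*, and call a residual *untied* if it is alone in its class. The number of ties, $t$, is $n$ minus the number of classes. Let $N$ be the number of classes with exactly two members, and put
$$\hat\delta=\text{the $N$th smallest distance between two untied residuals}.\tag{3}$$
We set $\hat\delta=0$ if $N=0$ or if there are fewer than $N$ such distances.

For a convex penalty there is a dual vector $\psi$ with $X'\psi\in\partial P_\lambda(\hat\beta)$ and $\psi\in\partial D(r)$. The second condition means that
$$\psi_i=\frac{\sum_js_{ij}}{2(n+1)},\qquad s_{ij}=-s_{ji}\in[-1,1],\qquad s_{ij}=\mathrm{sgn}(r_i-r_j)\text{ if }r_i\ne r_j.\tag{4}$$
For an untied residual, $\psi_i$ is the usual Wilcoxon score. Our tie-based cross-validation statistic is
$$\mathrm{TCV}(\lambda)=\{D(r)+\hat\kappa D(\psi)\}/n,\qquad\hat\kappa=(n+1)\hat\delta.\tag{5}$$
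For normal predictors, and under the other conditions of Section 2, we show that TCV estimates the out-of-sample dispersion up to a term free of $\lambda$. One error bound covers both very sparse fits and fits whose size is a fixed fraction of $n$. For the lasso it yields an oracle inequality with leading constant tending to one.

Earlier tuning results for rank regression concern sparse models. Information criteria have been studied for selection consistency [3, 4]. The simulated $\lambda$ of Wang et al. [5] attains the usual lasso rate, up to a constant, under sparsity and restricted eigenvalue conditions. Recent inference results need far fewer than $\sqrt n$ active predictors [6, 7].

When $d$ is proportional to $n$, single-fit risk estimates are known for losses that are sums of differentiable terms [8–11]. The closest to (5) is that of Bellec and Shen [10]. They also add a multiple of $\psi$ to the residuals, but their multiplier has the trace of $\partial\psi/\partial y$ in its denominator. The rank lasso is a linear program, so this derivative vanishes almost everywhere. For nonsmooth losses, Wang et al. [12] derive approximate leave-one-out formulae, and Tan and Bellec [13] estimate the risk along the iterates of a primal–dual algorithm. We know of no published single-fit risk estimate proved consistent for the minimizer of (1) when $t$ is of order $n$.

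Several ingredients come from other work. The idea that residuals behave like a proximal map of errors plus normal noise is due to El Karoui et al. [14]; see also [15]. Changes of variables through optimality conditions appear in [16–18]. Pairwise residual distances were used to estimate $\int f^2$ in fixed dimension by Koul et al. [19]. The proximal map of $D$ describes a one-dimensional gas of sticky gravitating particles, whose clusters are studied in [20, 21].

Section 2 states the main results. Section 3 describes the computation and compares (5) with (2), and Section 4 discusses limitations.

## 2 Main results

Fix $K\ge1$ and $0<c<1$. We assume the following.

(i) The $x_i$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is nonsingular, and $d\le n^K$.

(ii) The errors are independent of $X$ and of one another. Their common density $f$ does not depend on $n$, is absolutely continuous, and has finite Fisher information.

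(iii) Each $P_\lambda$ is a finite, nonrandom convex function, and $\lambda$ ranges over at most $n^K$ values.

The quantities $d$, $\Sigma$, $\beta_0$ and $P_\lambda$ may change with $n$. The letter $C$ denotes constants depending only on $f$, $K$ and $c$, and all bounds are for sufficiently large $n$.

A *fit* consists of a value of $\lambda$, a minimizer $\hat\beta$ of (1), and a dual vector $\psi$. Uniqueness is not required. Put
$$\alpha=\|\Sigma^{1/2}(\hat\beta-\beta_0)\|,$$
so that $\alpha^2$ is the model error used in [1]. A fit is *admissible* if $t\le(1-c)n$ and $\alpha\le n^K$.

Let $G_1,G_2,\dots$ be standard normal variables, independent of one another and of the errors, and let $f_a$ be the density of $\varepsilon_1+aG_1$. Given the data, the residual of a new observation has density $f_\alpha$. Its dispersion exceeds that of the errors by $\Delta(\alpha)$, where
$$\Delta(a)=\tfrac14E\{|\varepsilon_1-\varepsilon_2+a(G_1-G_2)|-|\varepsilon_1-\varepsilon_2|\}=\int_0^as\Big(\int f_s^2\Big)ds.\tag{6}$$
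The second equality follows by differentiating in $a$ and integrating by parts in the normal variable. Thus $\Delta$ is finite and strictly increasing even if the errors have no mean.

THEOREM 2.1 *Assume (i)–(iii). With probability at least $1-C/n$, every admissible fit satisfies*
$$\Big|\mathrm{TCV}(\lambda)-\frac{D(\varepsilon)}n-\Delta(\alpha)\Big|\le C\log^3n\,\Big(\frac\alpha{\sqrt n}+\frac{\sqrt t+\log^3n}n\Big).\tag{7}$$

The term $D(\varepsilon)/n$ may diverge, but it is the same for all fits and does not affect their comparison.

THEOREM 2.2 *Assume (i)–(iii), and take one fit for each $\lambda$. Among the admissible ones, let $\alpha_*$ be the least value of $\alpha$, and let $\hat\alpha$ be its value at a minimizer of TCV. Put $\epsilon_n=n^{-1/2}\log^4n$. With probability at least $1-C/n$, the following hold whenever an admissible fit exists.*

*(a) $\hat\alpha^2\le\alpha_*^2+C\epsilon_n(1+\alpha_*)^2$.*

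*(b) If every penalty is a weighted lasso penalty $n\sum_j\lambda_j|\beta_j|$, then each admissible fit has exactly $t$ non-zero coefficients, and*
$$\hat\alpha\le\alpha_*+C\epsilon_n(1+\alpha_*).$$

Remark 1. In (b), $\hat\alpha/\alpha_*\to1$ as soon as $n\alpha_*^2/\log^8n\to\infty$. This holds for arbitrary $\beta_0$ and $\Sigma$, and includes Cauchy errors.

Remark 2. The bound on $t$ is observable. The bound on $\alpha$ is usually automatic. Suppose that $P_\lambda(0)=0$ and $P_\lambda(\beta)\ge n^{-K'}\|\beta\|_1$, that $\|\beta_0\|_1$ and $\max_j\Sigma_{jj}$ grow at most polynomially, and that $E|\varepsilon_1|^\gamma<\infty$ for some $\gamma>0$. Since $P_\lambda(\hat\beta)\le D(y)$, all fits then have $\alpha\le n^K$ with probability tending to one, for $K$ large enough.

The standard errors in [1] involve $\tau=1/\int f^2$. For large fits its role is taken by $\hat\tau=n\hat\kappa/t$. Following the debiasing of penalized least squares [22, 23], define
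$$T_j=\frac{\hat\beta_j+\hat\tau(\Sigma^{-1}X'\psi)_j/n-\beta_{0j}}{\hat\tau\,\|\psi\|\,\{(\Sigma^{-1})_{jj}\}^{1/2}/n}.$$

THEOREM 2.3 *Assume (i)–(iii), $d\ge cn$, and that $\Sigma$ has condition number at most $K$. Uniformly over admissible fits with $t\ge\log^7n$,*
$$\sup_x\Big|d^{-1}\sum_{j=1}^dI(T_j\le x)-\Phi(x)\Big|\to_p0.$$

When $\Sigma$ is known, the intervals obtained from the $T_j$ therefore have the nominal coverage on average over $j$, also after data-driven selection among these fits.

Remark 3. The proofs, given in the appendices, follow a simple idea. For a suitable unobserved $\delta$, the vector $z=r+(n+1)\delta\psi$ behaves like a sample from $f_\alpha$. A class of size two has an internal coordinate $z_i-z_j\in[-\delta,\delta]$. Turning that coordinate into a residual difference produces two untied residuals at distance at most $\delta$, and hardly changes the likelihood. Hence there are about $N$ such untied pairs, which is what (3) exploits.

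## 3 Implementation

For the lasso, (1) is a least absolute deviations problem in the pairwise differences, and for the elastic net it is a quadratic program. In both cases the multipliers $s_{ij}$ in (4) are part of the solution. The solver must identify the ties exactly, as simplex and active-set methods do. Given $r$ and $\psi$, sorting yields $t$, $N$, $D(r)$ and $D(\psi)$, and a heap yields $\hat\delta$. The extra cost is $O(n\log n)$, and neither $\Sigma$ nor an intercept is needed.

To compare (2) with (5) we take $e(\lambda)=t$, which for the lasso is the number of selected variables. Let $F$ be the distribution function of the errors.

PROPOSITION 3.1 *Assume (i)–(iii) and take $e(\lambda)=t$.*

*(a) Suppose that a sequence of fits has $\alpha\to0$, $t/n\to0$ and $t/\log^7n\to\infty$ in probability. If $E|\varepsilon_1|<\infty$, then*
$$\frac nt(\mathrm{GCV}-\mathrm{TCV})\ge\Big(1-\frac{16}{3\pi^2}\Big)\int F(1-F)-o_p(1).$$
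*If $E|\varepsilon_1|=\infty$, the left side tends to infinity in probability.*

*(b) Suppose that $E|\varepsilon_1|=\infty$, and that the candidate fits are admissible with $\max\alpha=O_p(1)$. Then the minimizer of GCV has $t\le\min t+o_p(n)$.*

So, in the setting of (a), GCV overcharges for each variable under every error law satisfying (ii). In the setting of (b), it selects essentially the smallest candidate, whatever the model errors are.

## 4 Remarks

The tied pairs of a penalized rank fit supply the scale factor needed for both tuning and standard errors. Our proofs use normality of the predictors, convexity of the penalty and the Wilcoxon weights. They do not cover the scad and hard penalties of [1], and they cover the adaptive lasso only when its weights come from independent data. The results concern model error rather than recovery of the true support. We have not optimized the logarithmic factors or studied small samples numerically.

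## Appendix A: Proof of Theorem 2.1

### A.1 Reduction to an independent sample

Write
$$w=\Sigma^{1/2}(\hat\beta-\beta_0),\quad\eta=\Sigma^{-1/2}X'\psi,\quad\nu=\|\psi\|,\quad\bar t=\max(t,1),\quad R=2(\sqrt n+\sqrt d).$$
By (4), the class means of $\psi$ differ from one another by at least $1/(n+1)$. An admissible fit has at least $cn$ classes, so
$$\sqrt n/C\le\nu\le\sqrt n.\tag{A1}$$

Let $\mathcal E$ be the event that $\|X\Sigma^{-1/2}\|\le R$ and $|\varepsilon_i-\varepsilon_j|>n^{-3}$ for all $i\ne j$. Since $f$ is bounded, $\Pr(\mathcal E)\ge1-C/n$. Call an admissible fit *regular* if $\alpha\ge1/(2Rn^3)$. On $\mathcal E$, any other admissible fit has $\|r-\varepsilon\|<n^{-3}/2$ and $t=\hat\kappa=0$, so it satisfies (7).

LEMMA A.1 *There is a constant $C_0$, depending only on $K$, with the following property. Let $H\sim N(0,I_d)$ be independent of the $\varepsilon_i$ and $G_i$. For each $a,\kappa>0$, let $\mathcal T(a,\kappa)$ be a Borel set containing $((\varepsilon_i,\varepsilon_i+aG_i)_{i<n},H)$ with probability at least $1-n^{-C_0}$.*

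*Then, outside an event of probability $C/n$, $\mathcal E$ holds and each regular fit has an index $i_0$ and positive numbers $a,\bar\nu,\kappa$, with $a/\alpha$ and $\bar\nu/\nu$ in $[1,1+1/n]$, such that*
$$\mu=\kappa/\bar t,\qquad z=r+\kappa\psi,\qquad h=(w+\mu\eta)/(\mu\bar\nu)$$
*satisfy*
$$((\varepsilon_i,z_i)_{i\ne i_0},h)\in\mathcal T(a,\kappa),\qquad|z_{i_0}-\varepsilon_{i_0}|\le a\log n,\tag{A2}$$
$$\kappa\nu\le\alpha+2|w'h|.\tag{A3}$$

*Proof.* By changing the penalty we may assume that $\Sigma=I$ and $\beta_0=0$. The optimality conditions become
$$\varepsilon=r+Xw,\qquad\eta=X'\psi,\qquad\psi\in\partial D(r),\qquad\eta\in\partial P_\lambda(w).\tag{A4}$$
In this proof, $n^{O(1)}$ is a power of $n$ whose exponent depends only on $K$, and $\varphi_\sigma$ is the $N(0,\sigma^2I)$ density in the appropriate dimension.

*Step 1: choice of parameters.* Let $\omega=w'\eta/(\alpha\nu)$, and let $A_0,B_0>0$ solve $A_0-B_0=\omega$ and $A_0B_0=\bar t$. On $\mathcal E$ we have $|\omega|\le R$, so $A_0$ and $B_0$ lie in $[1/(2R),2R]$. Obtain $a$, $\bar\nu$ and $\kappa$ by rounding $\alpha$, $\nu$ and $\alpha A_0/\nu$ upwards to integer powers of $1+1/(n+d)$. Put $A=\kappa\nu/\alpha$ and $B=\alpha/(\mu\nu)$, so that $AB=\bar t$. Let $i_0$ maximize $|\psi_i|$. Since $4R/(n+d)\le1$, on $\mathcal E$ we have
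$$|\omega-A+B|\le1,\quad A\le4R,\quad\|\varepsilon-r\|\le R\alpha,\quad\|\eta\|\le R\nu,\quad|\psi_{i_0}|\ge\nu/\sqrt n.\tag{A5}$$
As $B+\omega=(\bar\nu/\nu)w'h/\alpha$, this gives (A3).

The tuple $(\lambda,t,a,\bar\nu,\kappa,i_0)$ has $n^{O(1)}$ possible values. Fix one, with $i_0=1$ for notational ease. It suffices to show that the probability of a fit with these values that satisfies (A5) but not (A2) is at most
$$n^{O(1)}\{n^{-C_0}+\exp(-\tfrac12\log^2n)\}.\tag{A6}$$

*Step 2: change of variables.* Put $b=w+\mu\eta$. The last two conditions in (A4) say that $r$ is the proximal map of $\kappa D$ at $z$, and $w$ is the proximal map of $\mu P_\lambda$ at $b$. Thus $r,\psi,w,\eta$ are Lipschitz functions of $(z,b)$. Let $U$ be the set of $(z,b,\varepsilon)$ that give the fixed $t,a,\bar\nu$ and satisfy (A5) but not (A2).

For almost every $z$, $\partial r/\partial z=I-\Pi$, where $\Pi$ projects onto the $t$-dimensional space of vectors that sum to zero on each class. For almost every $b$, $W=\partial w/\partial b$ is symmetric with eigenvalues $W_j\in[0,1]$, because a proximal map is a 1-Lipschitz gradient of a convex function.

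Given $x_2,\dots,x_n$, the first two equations in (A4) express $(\varepsilon,x_1)$ as a locally Lipschitz function of $(z,b)$ on $\{\psi_1\ne0\}$. By implicit differentiation, its absolute Jacobian is $|\psi_1|^{-d}J$, where
$$J=\left|\det\begin{pmatrix}I-\Pi&XW\\-X'\Pi/\kappa&(I-W)/\mu\end{pmatrix}\right|.$$
The area formula [24] gives $\int_{\Psi(O)}g\le\int_Og(\Psi)|\det\Psi'|$ for locally Lipschitz $\Psi$, measurable $O$ and $g\ge0$. Apply it with $g$ the density of $(\varepsilon,x_1)$, and average over $x_2,\dots,x_n$. The probability in question is at most
$$\int\varphi_\nu(\eta)\,E\Big[I_U(z,b,\varepsilon)\prod_if(\varepsilon_i)\,J\ \Big|\ X'\psi=\eta\Big]dz\,db,\qquad\varepsilon=r+Xw.\tag{A7}$$

*Step 3: the determinant.* Let $Y$ be the $t\times d$ matrix of $\Pi X$, written in an orthonormal basis of the range of $\Pi$ and an orthonormal eigenbasis of $W$. A Schur complement and the Cauchy–Binet formula give
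$$J=\mu^{-d}\,\bar t^{\,-t}\sum_{|E|=t}\det(Y_E)^2\prod_{j\in E}W_j\prod_{j\notin E}(1-W_j),\tag{A8}$$
first when all $W_j<1$, and then in general by continuity. Here $Y_E$ consists of the columns indexed by $E$. The weights multiplying $\det(Y_E)^2$ sum to at most one.

Let $\Pi_\psi$ and $\Pi_w$ project onto $\psi$ and $w$, and decompose $X$ into three independent terms,
$$X=\Pi_\psi X+(I-\Pi_\psi)X\Pi_w+(I-\Pi_\psi)X(I-\Pi_w).$$
Conditioning on $X'\psi=\eta$ and $Xw=\xi$ fixes the first two. On $U$, their sum has rank at most two and norm at most $2R$.

Now add fresh independent copies of these two terms, one at a time. Each has rank one with one factor fixed, so $\det Y_E$ is affine in it. By Jensen's inequality, the additions can only increase $E\det(Y_E)^2$. They turn $Y_E$ into a standard normal $t\times t$ matrix plus a fixed matrix with at most two non-zero singular values $l_1,l_2\le2R$. After diagonalizing the fixed matrix, expansion of the determinant gives the mean square
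$$t!+(l_1^2+l_2^2)(t-1)!+l_1^2l_2^2(t-2)!,$$
where terms with negative factorials are omitted. Since $t!\,\bar t^{\,-t}\le3\sqrt n\exp(-\bar t)$, on $U$ we obtain
$$E[J\mid X'\psi=\eta,\ Xw=\xi]\le n^{O(1)}\mu^{-d}\exp(-\bar t).\tag{A9}$$

*Step 4: completing the square.* Given $X'\psi=\eta$, the vector $\xi=Xw$ lies on the hyperplane $\psi'\xi=w'\eta$. The density of $(\xi_2,\dots,\xi_n)$ is
$$\frac\nu{|\psi_1|}(2\pi\alpha^2)^{-(n-1)/2}\exp\Big(-\frac{\|\xi\|^2}{2\alpha^2}+\frac{\omega^2}2\Big).$$
Since $z-\varepsilon=\kappa\psi-\xi$, $b=w+\mu\eta$ and $AB=\bar t$,
$$\frac{\|\xi\|^2}{\alpha^2}+\frac{\|\eta\|^2}{\nu^2}-\omega^2+2\bar t=\frac{\|z-\varepsilon\|^2}{\alpha^2}+\frac{\|b\|^2}{\mu^2\nu^2}-(\omega-A+B)^2.$$
Insert these facts and (A9) into (A7), and use (A5). Replacing $\alpha$ by $a$ and $\nu$ by $\bar\nu$ in the normal densities costs a bounded factor. Hence (A7) is at most $n^{O(1)}$ times
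$$\int I_U\,f(\varepsilon_1)\exp\Big\{-\frac{(z_1-\varepsilon_1)^2}{2a^2}\Big\}\,\varphi_{\mu\bar\nu}(b)\prod_{i\ge2}f(\varepsilon_i)\varphi_a(z_i-\varepsilon_i)\;dz\,db\,d\varepsilon_2\cdots d\varepsilon_n,$$
where $\varepsilon_1$ is determined by the hyperplane.

On $U$ we have $|z_1-\varepsilon_1|\le5Ra$, so
$$f(\varepsilon_1)\le f(z_1)+\int_{z_1-5Ra}^{z_1+5Ra}|f'|.$$
The right side has integral $n^{O(1)}$ in $z_1$. The remaining variables $(\varepsilon_i,z_i)_{i\ge2}$ and $h=b/(\mu\bar\nu)$ carry exactly the product law in the statement. Splitting $U$ according to which part of (A2) fails gives (A6). ∎

### A.2 Tied pairs in an independent sample

Let $\mathcal P$ be the family of densities of $(\varepsilon_1+aG_1)/\max(1,a)$, $a>0$. It is tight, and its members are positive with uniformly bounded Fisher information. By the Cauchy–Schwarz inequality, each $p\in\mathcal P$ satisfies
$$\sup p\le\int|p'|\le C,\qquad|p(x)-p(y)|\le C|x-y|^{1/2}.$$

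Fix $\delta>0$. For a vector $z$ of any length, let $r=\mathcal R(z)$ minimize $\|z-r\|^2+\delta\sum_{i<j}|r_i-r_j|$. It is the unique solution of
$$z_i=r_i+\frac\delta2\sum_js_{ij},\tag{A10}$$
with $s_{ij}$ as in (4). Classes, $t$, $N$ and $\hat\delta$ now refer to this $r$. Let $V(\ell)$ be the number of unordered pairs of untied residuals at distance at most $\ell$. For $v\notin\{r_j\}$, define
$$Z(v)=v+\frac\delta2\sum_j\mathrm{sgn}(v-r_j).$$
Since $Z(v)-v$ is a non-decreasing step function, $Z$ is one-to-one and preserves length. Four facts follow from (A10).

(F1) We have $z_j<Z(v)$ if $r_j<v$, and $z_j>Z(v)$ if $r_j>v$. The $z$-values of a class of size $k$ have range at most $(k-1)\delta$.

(F2) Add a point $z_0$. Let $[x]$ denote $x$ truncated to $[-\delta/2,\delta/2]$, and let $v$ solve $z_0=v+\sum_j[v-r_j]$. The new point has residual $v$, and $r_j$ becomes $r_j+[v-r_j]$. Indeed, this map preserves weak order, so the old $s_{ij}$ remain valid, and we may take $s_{0j}=2[v-r_j]/\delta$.

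(F3) Delete a class of size $k$ and value $v$. Each remaining $r_j$ becomes $r_j+(k\delta/2)\,\mathrm{sgn}(r_j-v)$. The deleted $z$-values have mean $Z(v)$, with $Z$ computed from the remaining points.

(F4) Sort $z$, and hence $r$. If $r_l<r_{l+1}$, then the mean of $z_{l+1},\dots,z_{l+k}$ exceeds that of $z_{l-k+1},\dots,z_l$ by more than $k\delta$. To see this, sum (A10) over each of the two groups.

In the rest of this subsection, $z_1,\dots,z_n$ are independent with density $p\in\mathcal P$. An event is *likely* if its probability is $1-O(n^{-C_0-1})$, uniformly in $p$ and $\delta$. Put $L=\log^3n$. Call a class *small* if it has at most $4/c$ members, and let $S$ be the number of small classes.

In the next two lemmas, $\delta,\ell\le K_1/n$ for a fixed $K_1$, on which the constants may depend. Let $M$ be the greatest number of small classes with values in one interval of length $4K_1/n$.

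LEMMA A.2 *(a) The expected number of sets of $l$ small classes whose values span at most $x/n$ is at most $n(Cx)^{l-1}/(l-1)!$. Hence $\|M\|_k\le Ck$ for $k\ge\log n$, and $M\le C\log n$ is likely. The same bounds hold for samples of size less than $n$.*

*(b) Adding an arbitrary point changes each of $N$, $V(\ell)$ and $S$ by at most $(M+1)^2$.*

*(c) Each of these three statistics is likely to be within $CL\{1+n(\delta+\ell)^{1/2}\}$ of its mean. For $N$ and $S$ one may take $\ell=0$.*

*Proof.* (a) Fix a set $\mathcal B$ of $k\le4/c$ indices as the highest of the $l$ classes, and condition on the other points. By (F3), the other $l-1$ classes are classes of the reduced sample, with unchanged gaps. Once they are specified, the gap $s$ from the highest of them to $\mathcal B$ determines the mean of $z_{\mathcal B}$ through a length-preserving map. Also, $z_{\mathcal B}$ has range at most $k\delta$. The conditional probability of a gap in $ds$ is therefore at most $C\delta^{k-1}ds$. Summing over $\mathcal B$ gives $Cn\,ds$.

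By induction, the vector of $l-1$ gaps has intensity at most $n(Cn)^{l-1}$. Integration over a simplex gives the first claim. It implies $\Pr(M\ge l)\le Cn\exp(-l)$, from which the others follow.

(b) By (F2), the residuals within $\delta/2$ of $v$ merge with the new point, and those on each side move rigidly by $\delta/2$. Only small classes within $\delta+\ell$ of $v$, and the class of the new point, can affect the counts.

(c) Let $Q$ be $N$, $V(\ell)$, or $S$ minus the sample size. Adding a point leaves $Q$ unchanged unless $v$ is within $\delta+\ell$ of some $r_j$. By (F2), the values of $z_0$ for which this happens have total length at most $3n(\delta+\ell)$. So $Q_i=Q(z)-Q(z_{-i})$ satisfies
$$|Q_i|\le C(M_{-i}+1)^2,\qquad E(Q_i^2\mid z_{-i})\le Cn(\delta+\ell)(M_{-i}+1)^4,$$
where the subscript $-i$ indicates omission of $z_i$.

With $\mathcal F_i=\sigma(z_1,\dots,z_i)$, the martingale differences of $Q$ are $\xi_i=E(Q_i\mid\mathcal F_i)-E(Q_i\mid\mathcal F_{i-1})$. The Burkholder–Rosenthal inequality [25] states that, for $k\ge2$,
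$$\Big\|\sum\xi_i\Big\|_k\le Ck\Big[\Big\|\Big\{\sum E(\xi_i^2\mid\mathcal F_{i-1})\Big\}^{1/2}\Big\|_k+\big\|\max|\xi_i|\big\|_k\Big].$$
For $k\ge\log n$, part (a) and Minkowski's inequality bound the right side by $Ck^3\{1+n(\delta+\ell)^{1/2}\}$. Apply Markov's inequality with $k=(C_0+1)\log n$. ∎

Now let $\tilde z$ be a sample of size $n-2$ from $p$, let $Z$ be computed from $\tilde r=\mathcal R(\tilde z)$, and define
$$\mathcal I=E\int p(Z(v))^2\exp\{-2n\delta p(Z(v))\}\,dv.$$
Since $|Z(v)-v|\le n\delta/2$ and $\int|p'|\le C$,
$$\mathcal I=\int p^2+O(n\delta).\tag{A11}$$
The next lemma shows that tied pairs and close untied pairs are governed by this same constant.

LEMMA A.3 *$EN=n^2\delta\{\mathcal I+O(n^{-1/2})\}$ and $EV(\ell)=n^2\ell\{\mathcal I+O(n^{-1/2})\}$.*

*Proof.* For $s\ge0$ put $\zeta=Z(v)$ and $\zeta'=Z(v+s)$. Obtain $T\tilde z$ from $\tilde z$ by subtracting $\delta$ from the coordinates below $\zeta$ and adding $\delta$ to those above $\zeta'$. By (A10) and (F1):

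- The samples in which $\{1,2\}$ is a class of value $v$ are exactly $(\zeta-u/2,\ \zeta+u/2,\ T\tilde z)$, with $s=0$ and $|u|\le\delta$.
- The samples in which $r_1=v$ and $r_2=v+s$ are untied are exactly $(\zeta-\delta/2,\ \zeta'+\delta/2,\ T\tilde z)$, with $s>0$.

In both cases the other residuals are $\tilde r$. Both parametrizations are one-to-one and piecewise affine with unit absolute determinant. Therefore
$$EN=\binom n2\int_{-\delta}^\delta\Gamma(0,u/2)\,du,\qquad EV(\ell)=n(n-1)\int_0^\ell\Gamma(s,\delta/2)\,ds,$$
where
$$\Gamma(s,\theta)=E\int\mathcal L\,p(\zeta-\theta)\,p(\zeta'+\theta)\,dv,\qquad\mathcal L=\prod_j\frac{p((T\tilde z)_j)}{p(\tilde z_j)}.$$
We show that $\Gamma(s,\theta)=\mathcal I+O(n^{-1/2})$, uniformly for $s,|\theta|\le K_1/n$.

For $x\in\mathbb R^{n-2}$ define
$$\Xi(x)=\min\Big\{1,\ \sup_{\mathcal H,\pm}\Big|\sum_{x_j\in\mathcal H}\log\frac{p(x_j\pm\delta)}{p(x_j)}\mp n\delta\int_{\mathcal H}p'\Big|\Big\},$$
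where $\mathcal H$ ranges over half-lines. We first check that
$$E\,\Xi(\tilde z)\le Cn^{-1/2}.\tag{A12}$$
Put $Y_j=\{p(\tilde z_j\pm\delta)/p(\tilde z_j)\}^{1/2}-1$. The bound on Fisher information gives $EY_j^2\le C\delta^2$, so $E\sum Y_j^2\le C/n$. When $\sum Y_j^2\le1/4$, the $j$th logarithm differs from $2Y_j$ by at most $2Y_j^2$. Moreover,
$$2E\{Y_jI(\tilde z_j\in\mathcal H)\}=\int_{\mathcal H}\{p(\cdot\pm\delta)-p\}+O(\delta^2)=\pm\delta\int_{\mathcal H}p'+O(\delta^{3/2}).$$
By symmetrization and Doob's inequality, the centred sums $\sum_jY_jI(\tilde z_j\in\mathcal H)$ have expected supremum at most $C(nEY_1^2)^{1/2}$. This proves (A12).

If $\Xi(T\tilde z)<1$, undoing the two shifts gives $\log(1/\mathcal L)\ge-2$. Thus $\log\mathcal L>2$ implies $\Xi(T\tilde z)=1$.

For fixed $s$, the map $(\tilde z,v)\mapsto(T\tilde z,\zeta)$ is a piecewise translation. It is also one-to-one. The number of coordinates of $T\tilde z$ below $\zeta$ determines $v$, and then
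$$\mathcal R(T\tilde z)_j=\tilde r_j+\tfrac\delta2\{\mathrm{sgn}(\tilde r_j-v)+\mathrm{sgn}(\tilde r_j-v-s)\}$$
determines $\tilde r$ and hence $\tilde z$. Changing variables by this map shows that the region $\log\mathcal L>2$ contributes at most $C\Pr\{\Xi(\tilde z)=1\}$ to $\Gamma$.

On the other hand, the definition of $\Xi$ gives
$$\big|\mathcal L\,I(\log\mathcal L\le2)-\exp[-n\delta\{p(\zeta)+p(\zeta')\}]\big|\le C\,\Xi(\tilde z).$$
Since $\int p(\zeta-\theta)\,dv\le1$, (A12) lets us replace $\mathcal L$ by this exponential at cost $O(n^{-1/2})$.

Finally, $\zeta-\theta$, $\zeta'$ and $\zeta'+\theta$ all lie between $Z(v-\gamma)$ and $Z(v+\gamma)$, where $\gamma=2K_1/n$. By Fubini's theorem,
$$\int\!\!\int_{Z(v-\gamma)}^{Z(v+\gamma)}|p'(x)|\,dx\,dv\le2\gamma\int|p'|.$$
So all three may be replaced by $\zeta$ at cost $O(1/n)$. ∎

LEMMA A.4 *There are $K_0,c_0>0$ with the following property. If $n\delta>K_0$ or $\mathcal I<c_0$, it is likely that there are fewer than $cn-1$ classes.*

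*Proof.* Let $k=\lfloor cn/8\rfloor$. By tightness, for a fixed $x_0$ it is likely that all but $k$ points lie in $[-x_0,x_0]$. Take $K_0=32x_0/c$. If $n\delta>K_0$, then (F4) excludes $r_l<r_{l+1}$ for $2k\le l\le n-2k$. This leaves at most $4k+1$ classes.

Now let $n\delta\le K_0$. At most $cn/4$ classes are not small. If $ES\le cn/2$, the conclusion follows from Lemma A.2(c). It therefore suffices to show that $ES>cn/2$ implies $\mathcal I\ge c_0$.

In that case, for sufficiently small fixed $\gamma,x>0$, the sample $\tilde z$ has the following properties with probability at least $1/2$.

- It has at least $0.4cn$ small classes, by Lemma A.2(b) and (c).
- At most $0.1cn$ of its points have $p(\tilde z_j)<2\gamma$, by tightness.
- At most $0.1cn$ pairs of small classes have values within $x/n$, by Lemma A.2(a) and Markov's inequality.

We can then select at least $0.2cn$ classes, with values $v_{\mathcal B}$ more than $x/n$ apart, such that $p\ge2\gamma$ at their data points. For $v\in(v_{\mathcal B},v_{\mathcal B}+x/n)$, (F1) places $Z(v)$ above the data of $\mathcal B$ and below those of the next selected class. Since $\int|p'|\le C$, we have $p(Z(v))\ge\gamma$ throughout all but $C/\gamma$ of these intervals. Hence
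$$\mathcal I\ge\tfrac12(0.2cn-C/\gamma)(x/n)\gamma^2\exp(-CK_0),$$
which is bounded away from zero. ∎

LEMMA A.5 *On a likely event, the following holds for every choice of an additional point. If the enlarged sample has at least $cn$ classes, then its $t$ and $\hat\delta$ satisfy, with $u=n^2\delta$,*
$$|n^2\hat\delta-u|\le C(L\sqrt t+L^2),\qquad t\le C(u+\log n),\tag{A13}$$
$$\mathcal I\ge c_0,\qquad u\,\mathcal I\le t+C(L\sqrt t+L^2).\tag{A14}$$

*Proof.* By (F2), an extra point adds at most one class. By Lemma A.4 we may therefore assume that $n\delta\le K_0$ and $\mathcal I\ge c_0$. Take $K_1=2K_0$. For any given $\ell\le K_1/n$, Lemmas A.2 and A.3 show that it is likely that every enlarged sample satisfies
$$|N-u\mathcal I|\le CL(1+\sqrt u),\qquad|V(\ell)-n^2\ell\,\mathcal I|\le CL\{1+(u+n^2\ell)^{1/2}\}.$$
Since $N\le t$, the first inequality gives $u\le C(t+L^2)$, and then (A14).

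Define $\ell_\pm$ by $n^2\ell_\pm=u\pm C_1(L\sqrt u+L^2)$. For a large constant $C_1$, the two inequalities give $V(\ell_+)>N$, and also $V(\ell_-)<N$ if $\ell_->0$. Hence $\ell_-\le\hat\delta\le\ell_+$, which is the first part of (A13).

By (F1), at least half of the $k-1$ spacings of $z$ within a class of size $k$ are at most $2\delta$. So $t$ is at most twice the number of such spacings. Reveal the points one at a time. A new point raises that number by at most two, and only if it falls within $2\delta$ of an earlier point. For each of the $n$ random points, this has conditional probability at most $Cn\delta$. A binomial tail bound gives the second part of (A13). ∎

### A.3 Completion of the proof

Given $a$ and $\kappa$, put $\sigma=\max(1,a)$ and $z_i=\varepsilon_i+aG_i$. Let $\mathcal T(a,\kappa)$ impose three requirements.

- The event of Lemma A.5 holds for the $n-1$ points $z_i/\sigma$, with $\delta=\kappa/\{(n+1)\sigma\}$.
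- $\max_{i<n}|z_i-\varepsilon_i|\le a\log n$.
- The average of $|z_i-z_j|-|\varepsilon_i-\varepsilon_j|$ over $i<j<n$ is within $Ca(\log n/n)^{1/2}$ of $4\Delta(a)$.

The last average is a U-statistic whose kernel is bounded in absolute value by $a|G_i-G_j|$. Hoeffding's representation as an average of means of independent terms gives it sub-Gaussian tails. So all three requirements are likely, and Lemma A.1 applies.

For a regular fit, (4) and (A10) show that $r/\sigma=\mathcal R(z/\sigma)$. Treating $z_{i_0}/\sigma$ as the additional point in (A13) gives
$$|\hat\kappa-\kappa|\le C\sigma(L\sqrt t+L^2)/n,\qquad t\le C(n\kappa/\sigma+\log n).\tag{A15}$$
The other two requirements, (A2) and the bound $0\le\Delta'\le1$ give
$$|D(z)/n-D(\varepsilon)/n-\Delta(\alpha)|\le C\alpha(\log n/n)^{1/2}.$$

Since $r_i<r_j$ implies $\psi_i<\psi_j$, we have $D(z)=D(r)+\kappa D(\psi)$. Also $D(\psi)\le n/12$, because $\psi$ is a convex combination of permutations of the scores $i/(n+1)-1/2$. Thus $|\mathrm{TCV}-D(z)/n|\le|\hat\kappa-\kappa|/12$. As $\sigma\le1+2\alpha$ and $t\le n$, (7) follows. ∎

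## Appendix B: Proof of Theorem 2.2

The density $f_s$ puts mass at least $1/2$ on an interval of length $C(1+s)$, so $\int f_s^2\ge1/\{C(1+s)\}$. By (6),
$$\hat\alpha^2-\alpha_*^2\le C(1+\hat\alpha)\{\Delta(\hat\alpha)-\Delta(\alpha_*)\}.\tag{B1}$$
The right side of (7) is at most $C\epsilon_n(1+\alpha)$. Since the selected fit minimizes TCV, the difference in braces is at most $C\epsilon_n(1+\hat\alpha)$. Part (a) follows because $\epsilon_n\to0$.

We now prove part (b). For a weighted lasso penalty, the set of $b$ on which $\hat\beta$ has a given sign pattern is convex. On its interior, $W$ is the orthogonal projection onto the span of the active columns of $\Sigma^{1/2}$. By (A8), $J$ therefore vanishes almost everywhere on the set where $t$ differs from the number of active columns. The area formula, with any fixed $\kappa$, shows that almost surely no fit with $\psi\ne0$ lies in that set. With (A1), this proves the first assertion.

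For $E\subset\{1,\dots,d\}$, let $\Pi_E$ project onto the span of $\Sigma^{1/2}\beta_0$ and the columns of $\Sigma^{1/2}$ indexed by $E$. Add to $\mathcal T(a,\kappa)$ the requirement that
$$\|\Pi_EH\|^2\le C(|E|+1)\log n\quad\text{for all }E.$$
This is likely, by normal concentration and a union bound. For a regular fit it gives $|w'h|\le C\alpha\{(t+1)\log n\}^{1/2}$. By (A1), (A3) and (A15),
$$t\le C\alpha\{n(t+1)\log n\}^{1/2}+C\log n,$$
so that $t\le C(1+n\alpha^2)\log n$. The other admissible fits have $t=0$.

The right side of (7) is therefore at most $C\epsilon_n(\alpha+\epsilon_n)$, and (B1) gives
$$\hat\alpha(\hat\alpha-\alpha_*)\le C\epsilon_n(1+\hat\alpha)(\hat\alpha+\epsilon_n).$$
Either $\hat\alpha\le\epsilon_n$, or $\hat\alpha-\alpha_*\le C\epsilon_n(1+\hat\alpha)$. Both cases give the stated bound. ∎

## Appendix C: Proofs of Theorem 2.3 and Proposition 3.1

*Proof of Theorem 2.3.* Let $\Theta=\{\mathrm{diag}(\Sigma^{-1})\}^{-1/2}\Sigma^{-1/2}$. Its rows have unit length, and $\|\Theta\|^2\le K$. Fix a bounded 1-Lipschitz function $g$. By normal concentration, we may add to $\mathcal T(a,\kappa)$ the requirements
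$$\|H\|\le2\sqrt d,\qquad\Big|d^{-1}\sum_jg((\Theta H)_j)-Eg(G_1)\Big|\le n^{-1/4}.$$
On $\mathcal E$, admissible fits with $t\ge\log^7n$ are regular. With $\hat\mu=\hat\kappa/t$, (A15) gives $\hat\mu/\mu\to1$ uniformly over them. The vector of the $T_j$ equals
$$\Theta\Big\{\frac{\mu\bar\nu}{\hat\mu\nu}\,h+\Big(1-\frac\mu{\hat\mu}\Big)\frac\eta\nu\Big\}.$$
Since $\|\eta\|/\nu\le R\le C\sqrt d$, it is within $o(\sqrt d)$ of $\Theta h$. Hence $d^{-1}\sum_jg(T_j)\to_pEg(G_1)$ uniformly. Approximating indicators by finitely many Lipschitz functions completes the proof. ∎

*Proof of Proposition 3.1.* By the law of large numbers for non-negative U-statistics, $D(\varepsilon)/n\to\frac12\int F(1-F)$. The limit is infinite exactly when $E|\varepsilon_1|=\infty$.

In (a), (A14) gives $n\delta\to0$. Then (A11), (A14), (A15) and $\int f_a^2\to\int f^2$ give
$$0\le\mathrm{TCV}-\frac{D(r)}n\le\frac{\hat\kappa}{12}\le\frac tn\cdot\frac{1+o_p(1)}{12\int f^2}.$$
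By Theorem 2.1, $D(r)/n=D(\varepsilon)/n+o_p(1)$. Also $\mathrm{GCV}-D(r)/n\ge2(t/n)D(r)/n$. The claim now follows from the Cauchy–Schwarz inequality,
$$\int F(1-F)\int f^2\ge\Big[\int\{F(1-F)\}^{1/2}f\Big]^2=\frac{\pi^2}{64}.$$

In (b), (A14) and (A15) give $\hat\kappa=O_p(1)$ uniformly. By Theorem 2.1, $D(r)/n=D(\varepsilon)/n+O_p(1)$ uniformly. Thus
$$\mathrm{GCV}(\lambda)=\{1+o_p(1)\}\,\frac{D(\varepsilon)}n\,(1-t/n)^{-2}$$
uniformly over the candidates, which proves the claim. ∎
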